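\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp limits of prescribed-time displacement control of flexible
string systems at nonresonant instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prescribed-time (PT) stability of a boundary-controlled uniform string with a
tip payload has been defined by the vanishing of its displacement at a time $T$
beyond the round-trip time $T_{min}$. This paper determines what such a test
certifies, and how far $T$ can be lowered, when the test is imposed at $k\ge3$
instants with rationally independent gaps. First, the problem is reduced to a
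system of interval reflections whose finite orbits are almost all trees. Then it
is proved that, whatever the control, the string is at rest at one of the
instants if they span at most $(k/3-1/2)T_{min}$. This length is optimal for every
$k$, so the critical rate is three instants per round trip. Next, suppose that
the first instant is $T\in(T_{min}/2,T_{min})$, the first gap is at most $T$ and
the other gaps are at most $T_{min}/2$. If every initial state can be made to
pass all the tests, the span is at least $k(2T_{min}-T)/3-T_{min}/2$. Finally,
explicit feedforward controls reach this bound to within $T_{min}/2$, for every
such $k$ and $T$.
\end{abstract}

\section{Introduction}

Cables and tethers that carry a payload are usually actuated at one end. A
signal applied there travels at a finite speed, so a general vibration cannot be
removed in less than the time $T_{min}$ of one round trip. Every design with a
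deadline has to take this limit into account.

Zhang, Yang, Wang and Zhou \cite{ZYWZ} propose a backstepping design for a string
with a tip payload. They call the system prescribed-time (PT) stable if
$\|p(\cdot,t)\|_{L^2}\to0$ as $t\to T$, where $p$ is the displacement, and they
state that $T>T_{min}$ is required. Their definition does not involve the
velocity, and this changes the minimal time. The shape of a string can be
assigned in any time larger than $T_{min}/2$; see Avdonin and Edward \cite{AE} for
strings with attached masses. Such an early string is not at rest. It only passes
through the flat position. The natural way to strengthen the definition without
measuring velocities is to impose it at several instants. This raises two
questions. How frequent must the instants be to certify rest, when nothing is
known about the control? And how much of the time gained below $T_{min}$ survives?

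Conditions at several instants have been studied from two sides. On the control
side, Barseghyan \cite{B} and Barseghyan and Solodusha \cite{BS} construct
boundary controls for given intermediate shapes by separation of variables. On
the observation side, Szij\'art\'o and Heged\H{u}s \cite{SH} and Vest \cite{V}
recover a string with fixed ends from its shapes at two suitable instants.
Gonzalez et al.\ \cite{GWKC} show that three snapshots with incommensurable gaps
determine a wave in the whole space. These observation results concern systems
without an unknown input, so the instants may be arbitrarily far apart. An
unknown boundary force keeps feeding new waves into the string, and the rate of
the instants then becomes decisive.

The closest known tool is the periodicity theorem of Fine and Wilf \cite{FW}. It
implies that three flat instants with incommensurable gaps force rest if they lie
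within $T_{min}/2$. In a long schedule this requires four instants per round
trip. Related work on words treats several periods of one word \cite{TZ} and
palindromic periodicities \cite{FSS}. Our method is to integrate the Euler
characteristic of the orbits of a system of interval isometries. This idea comes
from Gaboriau, Levitt and Paulin \cite{GLP} and Levitt \cite{L}. To our knowledge,
the optimal rate and the bounds for $k\ge4$ below are new.

All the results concern a uniform string and $k\ge3$ instants whose gaps are
linearly independent over $\mathbb Q$. Almost every schedule has this property.
The contributions are the following.
\begin{itemize}
\item If the string is flat at $k$ such instants spanning at most
$(k/3-1/2)T_{min}$, it is at rest at one of them, whatever happens at the actuated
end. For every $k$, any larger bound fails on an open set of schedules
(Theorem~\ref{th:rest}). The critical rate is therefore three instants per round
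trip.
\item Let the first instant be $T\in(T_{min}/2,T_{min})$, the first gap at most
$T$, and the other gaps at most $T_{min}/2$. The least span over which every
initial state can be made flat $k$ times is at least
$k(2T_{min}-T)/3-T_{min}/2$, and exceeds this value by at most $T-T_{min}/2$. The
lower bound is exact for $k=3$, and for every $k$ in the limits at both ends of
the range of $T$ (Theorem~\ref{th:time}).
\item The lower bounds hold for all square-integrable controls, hence for any
feedback that generates one. The matching examples are explicit feedforward
controls.
\end{itemize}

\noindent\textbf{Notation.} $|A|$ is the Lebesgue measure of $A\subset\mathbb R$,
$\#A$ is its cardinality, and $a^+=\max(a,0)$. $H^1$ and $H^2$ are the usual
Sobolev spaces.

\section{Mathematical Model and Preliminaries}

The string of \cite{ZYWZ} has unit length, density $\rho_0$, tension $T_f$ and
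payload mass $M$. We measure time in units of $\sqrt{\rho_0/T_f}$ and force in
units of $T_f$. Then $T_{min}=2$, and with $m=M/\rho_0>0$ the model is
\begin{subequations}\label{eq:sys}
\begin{align}
p_{tt}(x,t)&=p_{xx}(x,t),\qquad p(0,t)=0,\label{eq:wave}\\
p_x(1,t)+m\,p_{tt}(1,t)&=u(t),\label{eq:tip}\\
p(x,0)&=p_0(x),\qquad p_t(x,0)=p_1(x).
\end{align}
\end{subequations}
The control $u$ belongs to $L^2_{loc}[0,\infty)$. The initial state belongs to
\[
X=\{(p_0,p_1)\in H^2(0,1)\times H^1(0,1):\ p_0(0)=p_1(0)=0\},
\]
and the payload starts with velocity $p_1(1)$. The energy is
\[
E(t)=\frac12\int_0^1(p_t^2+p_x^2)\,dx+\frac m2\,p_t(1,t)^2 .
\]
By d'Alembert's formula, every finite-energy solution of \eqref{eq:wave} has the
form
\begin{equation}\label{eq:profile}
p(x,t)=f(t+x)-f(t-x),\qquad f\in H^1_{loc}.
\end{equation}
We call $f$ the \emph{profile}. It is unique up to a constant. The following
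parametrization of the controlled motions is classical; compare \cite{MRFR}.

\begin{proposition}\label{pr:profile}
Initial states in $X$ correspond bijectively to functions $f_0\in H^2(-1,1)$
modulo constants. For a fixed initial state, controls correspond bijectively to
extensions $f\in H^2_{loc}[-1,\infty)$ of $f_0$.
\end{proposition}

\begin{proof}
The initial conditions read $f_0'(\pm x)=\frac12(p_0'(x)\pm p_1(x))$ for
$0\le x\le1$. The two halves agree at $0$ because $p_1(0)=0$. Condition
\eqref{eq:tip} reads
\begin{equation}\label{eq:u}
u(t)=mf''(t+1)+f'(t+1)-mf''(t-1)+f'(t-1).
\end{equation}
This defines $u$ from $f$. Conversely, for given $u$ it is a first-order linear
equation for $f'(t+1)$, which is solved uniquely on successive intervals of
length $2$.
\end{proof}

\begin{definition}
A \emph{schedule} is a sequence $0\le t_1<\dots<t_k$. Its \emph{gaps} are
$d_j=t_{j+1}-t_j$ and its \emph{span} is $\ell=t_k-t_1$. It is
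\emph{nonresonant} if $d_1,\dots,d_{k-1}$ are linearly independent over
$\mathbb Q$.
\end{definition}

\begin{definition}
The string is \emph{flat} at $t$ if $p(\cdot,t)=0$. It is \emph{at rest} at $t$ if
also $p_t(\cdot,t)=0$. A schedule is \emph{feasible} if, for every initial state in
$X$, some control makes the string flat at all of $t_1,\dots,t_k$.
\end{definition}

Introduce the windows $W_j=(t_j-1,t_j+1)$ and the reflections $R_js=2t_j-s$. By
\eqref{eq:profile}, the string is flat at $t_j$ exactly when $f=f\circ R_j$ on
$W_j$. It is at rest at $t_j$ exactly when $f$ is constant on $W_j$.

\begin{remark}\label{rm:one}
Flatness at one instant $t_1=T$ is the terminal condition of
\cite[Definition~1]{ZYWZ}. It is feasible for $1<T<2$, because $[T-1,1]$ is
disjoint from its mirror image and $f_0$ can be copied there. Every schedule with
$t_1>2$ is feasible, because $f$ can be taken constant on $[t_1-1,\infty)$. We use
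only the model and the definition of \cite{ZYWZ}, and none of its theorems.
\end{remark}

\begin{definition}
Let $\sim$ be the equivalence relation on $W_1\cup\dots\cup W_k$ generated by
$s\sim R_js$ for $s\in W_j$. The class $O(s)$ of $s$ is its \emph{orbit}. We regard
an orbit as a connected graph, whose edges are the pairs $\{s,R_js\}\subset W_j$
that it contains. A Borel subset of $W_1\cup\dots\cup W_k$ is \emph{free} if it
meets each orbit at most once.
\end{definition}

Thus the string is flat at all the instants exactly when its profile is constant
on every orbit.

\begin{lemma}\label{le:step}
Two points of $W_j$ are equivalent if they differ by $2d_j$ (for $j<k$) or by
$2d_{j-1}$ (for $j>1$).
\end{lemma}

\begin{proof}
If $s$ and $s+2d_j$ lie in $W_j$, then $s+2d_j\in W_{j+1}$ and
$R_{j+1}(s+2d_j)=R_js$. The other case is symmetric.
\end{proof}

\begin{lemma}\label{le:tree}
For a nonresonant schedule, every finite orbit that is disjoint from
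$\Gamma=\mathbb Zt_1+\dots+\mathbb Zt_k$ is a tree.
\end{lemma}

The proof of Lemma~\ref{le:tree} is in Appendix A.

\begin{lemma}\label{le:count}
Consider a nonresonant schedule with $k\ge3$ and a free set $I$. Let $\Omega$ be
the union of the orbits that meet $I$, and put $G(s)=|\Omega\cap(-\infty,s)|$. Then
almost every point of $I$ has a finite orbit, and
\begin{gather}
G(s)-G(s')\le(s-s')^+,\qquad
G(t_j+x)+G(t_j-x)=2G(t_j)\quad(|x|\le1),\label{eq:G}\\
2|I|=2G(t_k)-2G(t_1)-\sum_{j=2}^{k-1}\big[G(t_j+1)-G(t_j-1)\big].\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
List the isometries of $\mathbb R$ generated by the $R_j$ as
$\gamma_1,\gamma_2,\dots$. Let $I_n$ be the Borel set of those $s\in I$ for which
$\gamma_ns\in O(s)$ and $\gamma_ns\ne\gamma_is$ for all $i<n$. Since $I$ is free,
the sets $\gamma_nI_n$ partition $\Omega$. Hence, for every Borel set $B$,
\begin{equation}\label{eq:transport}
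|\Omega\cap B|=\int_I\#(O(s)\cap B)\,ds .
\end{equation}
The set $\Omega$ is bounded, so $O(s)$ is finite for almost every $s\in I$. The
inequality in \eqref{eq:G} is clear. The identity in \eqref{eq:G} holds because
$\Omega\cap W_j$ is symmetric about $t_j$.

The set $\Gamma$ is countable and invariant under the $R_j$. By
Lemma~\ref{le:tree}, $O(s)$ is therefore a finite tree for almost every $s\in I$.
Counting its vertices and edges gives
\[
1=\#O(s)-\frac12\sum_{j=1}^k\#(O(s)\cap W_j).
\]
Integrate over $I$ and use \eqref{eq:transport}:
\[
|I|=G(t_k+1)-G(t_1-1)-\frac12\sum_{j=1}^k\big[G(t_j+1)-G(t_j-1)\big].
\]
Applying \eqref{eq:G} to the terms $j=1$ and $j=k$ yields \eqref{eq:count}.
\end{proof}

\section{Limits of PT displacement control}

\subsection{Lower bound on the span of a schedule}

Both main results follow from one inequality.

\begin{theorem}\label{th:span}
Consider a nonresonant schedule with $k\ge3$, and let $\lambda>0$. If every window
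contains a free set of measure at least $\lambda$, then
\[
\ell\ \ge\ \frac{k(2+\lambda)}3-1 .
\]
\end{theorem}

\begin{proof}
A free subset of $W_1$ shares at most one point with its mirror image, so
$\lambda\le1$. Put $h=(2+\lambda)/3$. Then $2/3<h\le1$ and $\lambda=3h-2$. We use
induction on $k$, and suppose for a contradiction that
\begin{equation}\label{eq:contra}
\ell<kh-1 .
\end{equation}
Fix a free set $I$ with $|I|\ge\lambda$, and let $G$ be as in
Lemma~\ref{le:count}. If $d_1,d_{k-1}\le2$, then \eqref{eq:G} gives
\begin{equation}\label{eq:ends}
\begin{aligned}
2G(t_1)-G(t_2-1)&=G(t_1+1-d_1),\\
2G(t_k)-G(t_{k-1}+1)&=G(t_k-1+d_{k-1}).
\end{aligned}
\end{equation}

\emph{The case $k=3$.} Here $\ell<1+\lambda\le2$. By \eqref{eq:count} and
\eqref{eq:ends},
\[
2\lambda\le G(t_3-1+d_2)-G(t_1+1-d_1)\le(2\ell-2)^+<2\lambda,
\]
which is impossible.

\emph{Preparation for $k\ge4$.} A block of consecutive instants is nonresonant,
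and its orbits are contained in those of the whole schedule. It therefore
inherits the hypothesis. By induction, a block of $n$ instants with $3\le n<k$
has span at least $nh-1$. Together with \eqref{eq:contra}, this gives
\begin{equation}\label{eq:prefix}
d_1+\dots+d_i<ih,\qquad d_{k-i}+\dots+d_{k-1}<ih\qquad(1\le i\le k-3).
\end{equation}
In particular \eqref{eq:ends} applies, and \eqref{eq:count} can be regrouped as
\begin{align*}
2|I|={}&\big[G(t_3-1)-G(t_1+1-d_1)\big]
+\sum_{j=2}^{k-3}\big[G(t_{j+2}-1)-G(t_j+1)\big]\\
&+\big[G(t_k-1+d_{k-1})-G(t_{k-2}+1)\big].
\end{align*}
The arguments in these brackets differ by
\[
A=2d_1+d_2-2,\qquad B_j=d_j+d_{j+1}-2,\qquad C=d_{k-2}+2d_{k-1}-2,
\]
respectively. Hence
\begin{equation}\label{eq:key}
2\lambda\le A^++\sum_{j=2}^{k-3}B_j^++C^+ .
\end{equation}

\emph{The case $k\ge6$.} By \eqref{eq:prefix} we have $A<\lambda$, $B_2<\lambda$ and
\[
A+B_2=(d_1+d_2)+(d_1+d_2+d_3)-4<5h-4\le\lambda .
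\]
Thus $A^++B_2^+<\lambda$. Symmetrically, $B_{k-3}^++C^+<\lambda$. For
$3\le j\le k-4$, the blocks $t_1,\dots,t_j$ and $t_{j+2},\dots,t_k$ each have at
least three instants. Therefore
\[
d_j+d_{j+1}<(kh-1)-(jh-1)-\big((k-j-1)h-1\big)=h+1\le2,
\]
and $B_j^+=0$. This contradicts \eqref{eq:key}.

In each of the two remaining cases we find a window that meets only infinite
orbits. This is a contradiction, because that window contains a free set of
positive measure, and Lemma~\ref{le:count} applies to it.

\emph{The case $k=5$.} By \eqref{eq:prefix} we have $A<\lambda$, $C<\lambda$ and
$d_2,d_3<2h$. Moreover,
\[
A+B_2=2(d_1+d_2)+d_3-4<6h-4=2\lambda,
\]
and likewise $B_2+C<2\lambda$. Also $A+B_2+C=2\ell-6<10h-8\le2\lambda$. So
\eqref{eq:key} forces $B_2\ge2\lambda$, that is, $d_2+d_3\ge6h-2$. By
\eqref{eq:contra}, $d_1+d_4<1-h$.

Let $J=(t_3-1,\,t_3+1-2h)$. Then $|J|>2d_1+2d_4$. Since $d_2,d_3<2h$, we have
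$J\subset W_2\cap W_3$ and $R_3J\subset W_4$. By Lemma~\ref{le:step}, two points of
$J$ are equivalent if they differ by $2d_1$ or by $2d_4$. From any point of $J$, at
least one of the steps $+2d_1$ and $-2d_4$ stays in $J$. A walk made of such steps
never repeats a point, because $d_1/d_4$ is irrational. Every point of $W_2$
reaches $J$ by steps $\pm2d_1$ inside $W_2$. Hence $W_2$ meets only infinite
orbits.

\emph{The case $k=4$.} Here $A+C=2\ell-4<8h-6\le2\lambda$. So \eqref{eq:key} forces
$A\ge2\lambda$ or $C\ge2\lambda$. After reversing time if necessary, we may assume
that $A\ge2\lambda$. Then
\[
d_1-d_3=A+2-\ell>2h-1>0 .
\]
Since $d_1<h$, this gives $d_3<1-h$, and so $d_1+d_3<1$. It also gives $d_1>2h-1$,
and so $d_2+d_3-d_1=\ell-2d_1<1$. These inequalities show that
\[
J=[\,t_2+d_1-d_3,\ t_2+d_1+d_3\,]\subset W_2\cap W_3 .
\]
For $s\in J$, the point $R_2s+2d_1$ also lies in $J$. By Lemma~\ref{le:step},
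\[
s\sim R_2s\sim R_2s+2d_1\sim R_3(R_2s+2d_1)=s+2(d_2-d_1)\in W_3 .
\]
Every point of $W_3$ reaches $J$ by steps $\pm2d_3$ inside $W_3$. Thus the orbit of
any $s\in W_3$ contains, for every $n\ge0$, a point congruent to $s+2n(d_2-d_1)$
modulo $2d_3$. These points are distinct by nonresonance. Hence $W_3$ meets only
infinite orbits.
\end{proof}

\subsection{Certification of rest by flat instants}

\begin{theorem}\label{th:rest}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] Suppose that a finite-energy solution of \eqref{eq:wave} is flat at the
$k$ instants of a nonresonant schedule with
\begin{equation}\label{eq:threshold}
\ell\le\frac{2k}3-1 .
\end{equation}
Then it is at rest at one of these instants. If all the gaps are at most $1$, it
vanishes identically for $t_1\le t\le t_k$.
\item[(ii)] For every $\eta>0$ there is a nonempty open set of schedules, with all
gaps less than $1$ and $\ell<2k/3-1+\eta$, that has the following property. For
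each schedule in it, some smooth solution of \eqref{eq:sys} is flat at every
$t_j$ and is at rest at no time in $[t_1,t_k]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $f$ is nonconstant on every window, and fix $j$. After changing
the sign of $f$ if necessary, there are $a<b$ in $W_j$ with $f(a)<f(b)$. The Borel
set
\[
I_j=\{s\in(a,b]:\ f(r)<f(s)\text{ for all }r\in[a,s)\}
\]
is free, because $f$ is injective on it and constant on orbits. Its image contains
$(f(a),f(b)]$. Since $f$ is absolutely continuous, $|I_j|>0$.
Theorem~\ref{th:span} with $\lambda=\min_j|I_j|$ now contradicts
\eqref{eq:threshold}. So $f$ is constant on some window.

If all the gaps are at most $1$, each window contains one half of each neighbouring
window. By symmetry, constancy then spreads to all the windows.

(ii) Choose $g_1,\dots,g_{k-1}$ within $1/20$ of $2/3$, and put $g_0=g_2$ and
$g_k=g_{k-1}$. Take points $\sigma_{-1}<\dots<\sigma_k$ with
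$\sigma_j-\sigma_{j-1}=g_j$, and set
\[
t_j=\tfrac12(\sigma_{j-1}+\sigma_j)\quad(1\le j\le k-1),\qquad t_k=\sigma_{k-1}.
\]
A translation gives $t_1$ any desired value. The gaps are $d_j=(g_j+g_{j+1})/2$ for
$j\le k-2$ and $d_{k-1}=g_{k-1}/2$. They are less than $1$, and they depend on
$(g_1,\dots,g_{k-1})$ through an invertible linear map. The span tends to $2k/3-1$
as all the $g_j$ tend to $2/3$.

Assume that, for some $0<\varepsilon<1/10$,
\begin{equation}\label{eq:comb}
\tfrac12g_j+\min(g_{j-1},g_{j+1})>1+\varepsilon\qquad(2\le j\le k-1).
\end{equation}
For an even function $\phi$ supported in $[-\varepsilon,\varepsilon]$, define
\begin{equation}\label{eq:bumps}
f(s)=\sum_{i=-1}^k\phi(s-\sigma_i).
\end{equation}
The window $W_1$ can meet only the bumps with indices $-1,0,1,2$. By
\eqref{eq:comb}, for $2\le j\le k-1$ the window $W_j$ meets only those with indices
$j-1,j$. The window $W_k$ meets only those with indices $k-2,k-1,k$. In each case
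the listed centres are symmetric about the centre of the window. So the string is
flat at every $t_j$.

Take $\phi$ smooth and nonzero. For $t_1\le t\le t_k$ the interval $(t-1,t+1)$
contains a whole bump, so the string is not at rest at $t$. Finally,
\eqref{eq:comb} is an open condition, and it holds when all $g_j=2/3+\varepsilon$.
It remains to take $\varepsilon$ small.
\end{proof}

\begin{remark}\label{rm:FW}
For $k=3$, part (i) is a form of the theorem of Fine and Wilf \cite{FW}. Indeed,
$f$ has the incommensurable periods $2d_1$ and $2d_2$ on $W_2$, and their sum is at
most $|W_2|$. Applying this to consecutive triples covers only
$\ell\le\lfloor(k-1)/2\rfloor$. The optimal bound \eqref{eq:threshold} is strictly
larger for every $k\ge4$.
\end{remark}

Part (i) also has a version for small displacements.

\begin{corollary}
Fix a nonresonant schedule with $k\ge3$ that satisfies \eqref{eq:threshold} and has
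all gaps at most $1$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
all solutions of \eqref{eq:sys} satisfy
\[
\max_{t_1\le t\le t_k}E(t)^{1/2}\le
C_\varepsilon\sum_{j=1}^k\|p(\cdot,t_j)\|_{L^2}
+\varepsilon\big(\|(p_0,p_1)\|_X+\|u\|_{L^2(0,t_k)}\big).
\]
\end{corollary}

\begin{proof}
Consider profiles on $[t_1-1,t_k+1]$ normalized by $f(t_1)=0$. By
Theorem~\ref{th:rest}(i), $N(f)=\sum_j\|p(\cdot,t_j)\|_{L^2}$ is a continuous norm
on the $C^1$ profiles. The embedding $H^2\subset C^1$ is compact. So for every
$\delta>0$, Ehrling's lemma gives
$\|f\|_{C^1}\le\delta\|f\|_{H^2}+C(\delta)N(f)$. Up to constants, $E^{1/2}$ is
bounded by $\|f\|_{C^1}$. By \eqref{eq:u}, $\|f\|_{H^2}$ is bounded in the same
sense by the norms of the initial state and the control.
\end{proof}

\subsection{Feasible schedules that start before the round-trip time}

Call a schedule \emph{$T$-admissible} if it is nonresonant and
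\begin{equation}\label{eq:adm}
t_1=T,\qquad d_1\le T,\qquad d_j\le1\quad(2\le j\le k-1).
\end{equation}
For $T\ge1$ this includes all nonresonant schedules that start at $T$ and have
gaps at most $1$. Some bound on the gaps is needed here, since a gap longer than
$2$ leaves enough time to stop the string completely. Let $\ell_k(T)$ be the
infimum of the spans of the feasible $T$-admissible schedules with $k$ instants.

\begin{theorem}\label{th:time}
Let $k\ge3$.
\begin{enumerate}
\item[(i)] No schedule with $t_1<1$ is feasible. For $1\le T<2$, every feasible
$T$-admissible schedule with $k$ instants satisfies
\begin{equation}\label{eq:lower}
\ell\ge\frac{k(4-T)}3-1,\qquad\text{that is,}\qquad T\ge4-\frac{3(\ell+1)}k .
\end{equation}
\item[(ii)] For $1<T<2$,
\[
0\le\ell_k(T)-\Big(\frac{k(4-T)}3-1\Big)\le T-1 .
\]
\item[(iii)] $\ell_3(T)=3-T$ for $1<T<2$, and
$\lim_{T\uparrow2}\ell_k(T)=2k/3-1$ for every $k\ge3$.
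\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=t_1$, $\lambda=2-T$ and $K_0=[T-1,1]$.

(i) Suppose that $T<2$ and that the schedule is feasible. By
Proposition~\ref{pr:profile}, some initial state gives different values of $f$ at
any two given points of $I_1=(T-1,1)\subset W_1$. So $I_1$ is free. It has measure
$\lambda$, whence $\lambda\le1$ and $T\ge1$.

Now assume \eqref{eq:adm}. The set $I_2=R_1I_1=(2T-1,T+1)$ is free, and it lies in
$W_2$ because $d_1\le T$. Given a free set $I_j\subset W_j$ with $2\le j<k$, put
\[
I_{j+1}=\{t_j+|s-t_j|:\ s\in I_j,\ s\ne t_j\}.
\]
This folding preserves orbits, so it is injective on $I_j$. Therefore $I_{j+1}$ is
free and has the same measure as $I_j$. Since $d_j\le1$, it lies in $W_{j+1}$. Thus
every window contains a free set of measure $2-T$, and Theorem~\ref{th:span} gives
\eqref{eq:lower}.

It remains to prove the upper bounds. Each construction below works on an open
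set of gap vectors. It therefore works for nonresonant ones.

(ii) For small $\varepsilon>0$, put $\beta=(T-1)/3+\varepsilon$ and choose
\[
d_1=1+\beta<T,\qquad d_j=2\beta+\lambda=\frac{4-T}3+2\varepsilon<1\quad(j\ge2).
\]
Define $K_j=R_jK_{j-1}$ for $1\le j\le k$. Then, for $j\ge2$,
\[
K_{j-1}=t_j-[\beta,\beta+\lambda],\qquad K_j=t_j+[\beta,\beta+\lambda].
\]
The intervals $K_0,\dots,K_k$ are disjoint. Since $d_1>1$ and $3\beta+\lambda>1$,
the closure of $W_j$ meets none of them except $K_{j-1}$ and $K_j$. Both properties
persist when the gaps are slightly perturbed.

Given $f_0$, choose $\phi_0\in H^2(\mathbb R)$ that equals $f_0$ on $K_0$ and is
supported in a sufficiently small neighbourhood of $K_0$. Put
$\phi_j=\phi_{j-1}\circ R_j$, and let
\[
f=f_0\ \text{ on }[-1,1],\qquad f=\phi_0+\dots+\phi_k\ \text{ on }[T-1,\infty).
\]
The two definitions agree on $K_0$, so $f\in H^2_{loc}$. On $W_j$ we have
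$f=\phi_{j-1}+\phi_j$, which is symmetric about $t_j$. Hence the control
\eqref{eq:u} makes the string flat at every $t_j$. As $\varepsilon\to0$, the span
tends to
\[
1+\frac{T-1}3+(k-2)\frac{4-T}3=\frac{k(4-T)}3-1+(T-1).
\]

(iii) Let $k=3$. Take $d_1=1+\alpha$ with $0<\alpha<T-1$, and take
$\alpha+\lambda<d_2<1$. The interval $R_1K_0=t_2-[\alpha,\alpha+\lambda]$ lies in
$(t_2-d_2,t_2)$. So there is a $2d_2$-periodic $H^2_{loc}$ function, even about
$t_2$, that equals $f_0\circ R_1$ on $R_1K_0$. It is also even about $t_3$. Use it
as $f$ on $[t_1+\alpha,\infty)$, which contains $W_2$ and $W_3$. Extend $f$ to
$[t_1,t_1+\alpha]$ so that it remains $H^2_{loc}$ and vanishes near $t_1$. Then
extend it to $[T-1,t_1]$ by symmetry about $t_1$. The result equals $f_0$ on $K_0$,
so the schedule is feasible. Its span can be arbitrarily close to
$1+\lambda=3-T$. This proves both assertions for $k=3$.

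Let $k\ge4$. Use the construction of Theorem~\ref{th:rest}(ii), with $t_1=T$,
$\varepsilon$ small, and
\[
g_1=\tfrac23+5\varepsilon,\qquad g_2=\tfrac23-2\varepsilon,\qquad
g_j=\tfrac23+8\varepsilon\quad(3\le j\le k-1).
\]
The left side of \eqref{eq:comb} is at least $1+2\varepsilon$, so \eqref{eq:comb}
holds. Moreover,
\[
\sigma_{-1}=T-\tfrac12g_1-g_2=T-1-\tfrac12\varepsilon .
\]
If $0<2-T<\varepsilon/4$, then $K_0\subset(\sigma_{-1},\sigma_{-1}+\varepsilon)$,
and this inclusion is again an open condition on the gaps. An even $\phi\in H^2$
can therefore be chosen so that \eqref{eq:bumps} equals $f_0$ on $K_0$. Use
\eqref{eq:bumps} on $[T-1,\infty)$ and $f_0$ on $[-1,1]$. This shows that the
schedule is feasible. Its span is $2k/3-1+O(k\varepsilon)$. Letting
$\varepsilon\to0$ and using \eqref{eq:lower} gives the limit.
\end{proof}

\begin{remark}
Fix nonresonant gaps that are at most $1$ and satisfy \eqref{eq:threshold}, with
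$k\ge3$. By Theorem~\ref{th:time}(i) and Remark~\ref{rm:one}, the schedule is
feasible for every $t_1>2$ and for no $t_1<2$. For these tests, the threshold
$T_{min}$ of \cite{ZYWZ} cannot be lowered at all. By part (iii), this conclusion
fails for some admissible schedules as soon as the bound \eqref{eq:threshold} is
relaxed.
\end{remark}

\begin{remark}
Nonresonance cannot be dropped. Suppose that all the instants lie in
$T+\delta\mathbb Z$. The profile $\cos(\pi(s-T)/\delta)$ gives a string that is flat
at all of them and never at rest, however small $\delta$ is. If $1/\delta$ is not
an integer and $T<2$ is close to $2$, then $K_0$ contains no point of
$T+\delta\mathbb Z$. In that case $f_0|_{K_0}$ extends to a function that is even
about every such point, and the schedule is feasible for all $k$. These exceptions
depend on exact timing. The examples in Theorems~\ref{th:rest} and \ref{th:time}
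exist for all sufficiently small perturbations of the gaps.
\end{remark}

\section{Numerical illustration}

We evaluate the bounds for the parameters used in \cite{ZYWZ}: $\rho_0=1$ kg/m,
$M=1$ kg and $T_f=45$ N. No simulation is involved. The time unit is $0.1491$ s,
$T_{min}=0.298$ s, and the critical rate is $3/T_{min}=10.06$ instants per second.
Table~\ref{tab} lists the spans within which $k$ nonresonant flat instants
guarantee rest at one of them.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Number of instants $k$ & 3 & 4 & 6 & 12 & 30\\
\midrule
Consecutive triples (Remark~\ref{rm:FW}) & 0.149 & 0.149 & 0.298 & 0.745 & 2.087\\
Optimal value (Theorem~\ref{th:rest}) & 0.149 & 0.248 & 0.447 & 1.043 & 2.832\\
\bottomrule
\end{tabular}
\caption{Spans, in seconds, that certify rest.}\label{tab}
\end{table}

Next take $T=\frac34T_{min}=0.224$ s. Release the string with zero velocity from the
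shape $p_0(x)=x(1-x)/2$ of \cite{ZYWZ}. It can be made flat at $T$. In normalized
units, however, symmetry of the profile on $W_1$ gives
\[
E(T)\ge2\int_{1/2}^1f_0'(s)^2\,ds=\tfrac12E(0).
\]
So at least half of the energy is still present when the test is passed. By
Theorem~\ref{th:time}(ii), the least span of a feasible admissible schedule of
twelve instants starting at this $T$ lies between $1.34$ s and $1.42$ s.

\section{Conclusion}

For a uniform string, a PT specification on the displacement alone can be met in
any time above half a round trip, but it then does not certify rest. Imposed at
$k\ge3$ nonresonant instants within $(k/3-1/2)T_{min}$, it certifies rest at one of
them, and this length is optimal. For schedules satisfying \eqref{eq:adm} and
starting at $T\in(T_{min}/2,T_{min})$, the least feasible mean gap tends to
$(2T_{min}-T)/3$ as $k\to\infty$. For $k\ge4$ and intermediate $T$, we have
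determined $\ell_k(T)$ only up to the additive term in Theorem~\ref{th:time}(ii).
Its exact value remains open, as does the critical rate for nonuniform strings.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{le:tree}]
Let $O$ be a finite orbit disjoint from $\Gamma$. A closed walk of odd length
starting at $s\in O$ would give $s=2\gamma-s$ for some $\gamma\in\Gamma$, and so
$s\in\Gamma$. Hence the graph is bipartite. Write its two classes as $O^+$ and
$O^-$.

Call a family of functions $w_1,\dots,w_k:\mathbb R\to\mathbb Z$ \emph{balanced} if
each $w_j$ vanishes outside $O^+\cap W_j$ and
\begin{equation}\label{eq:bal}
\sum_jw_j(s)=0,\qquad\sum_jw_j(2t_j-s)=0\qquad\text{for all }s\in\mathbb R .
\end{equation}
We read $w_j(s)$ as a weight on the edge $\{s,R_js\}$. Then \eqref{eq:bal} says that
the weights sum to zero at every vertex. Suppose that $O$ contains a cycle.
Alternating weights $\pm1$ along it give a nonzero balanced family. Let $H_j$ be
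the convex hull of the support of $w_j$, so that $H_j\subset W_j$. Among the
nonzero balanced families, choose one that minimizes $\sum_j\#(O\cap H_j)$.

Put $n_j=\sum_sw_j(s)$. Summing the first identity in \eqref{eq:bal} over $s$ gives
$\sum_jn_j=0$. Multiply both identities by $s$, sum over $s$, and add the results.
This gives $\sum_jn_jt_j=0$. Therefore
\[
\sum_{i=1}^{k-1}\Big(\sum_{j>i}n_j\Big)d_i=0 .
\]
By nonresonance, all the $n_j$ vanish.

Now set $v_j(s)=\sum_{r\le s}w_j(r)$. Since $n_j=0$, the function $v_j$ vanishes
outside $H_j$ and at the right endpoint of $H_j$. The $v_j$ satisfy both identities
in \eqref{eq:bal}, because
\[
\sum_jv_j(s)=\sum_{r\le s}\sum_jw_j(r),\qquad
\sum_jv_j(2t_j-s)=\sum_{r\ge s}\sum_jw_j(2t_j-r).
\]
Let $\tilde w_j$ equal $v_j$ on $O^+$ and zero elsewhere. The first identity in
\eqref{eq:bal} clearly holds for the $\tilde w_j$. For the second, note that
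$v_j(2t_j-s)\ne0$ implies $s\in W_j$. In that case, $2t_j-s\in O^+$ if and only if
$s\in O^-$. So $\sum_j\tilde w_j(2t_j-s)$ equals $\sum_jv_j(2t_j-s)=0$ for
$s\in O^-$, and all its terms vanish for other $s$. Thus $(\tilde w_j)$ is balanced.

If $w_j=0$, then $\tilde w_j=0$. If $w_j\ne0$, then $\tilde w_j$ agrees with $w_j$ at
the left endpoint of $H_j$, and so it is nonzero. Its support lies in $H_j$ and
omits the right endpoint, which is a point of $O$. This contradicts minimality.
Hence the connected graph $O$ has no cycle.
\end{proof}

\end{document}
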